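# The Sample Complexity of Multi-Agent Offline Reinforcement Learning and the Role of Shared Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable offline Multi-Agent Reinforcement Learning (MARL) rests on the premise that small local datasets suffice when each agent is affected only by its neighbours. The standard networked models also assume that agents move independently given the current state and action. We remove this assumption and characterize the sample complexity on every bounded-degree network.

Let each agent have $q$ states and $q$ actions. For large $q$, we prove that the minimax per-agent loss with $n$ samples is, up to factors depending only on the discount, the cost of cutting the network into teams of $\log_{q^2}n$ agents. Fitted Q-Iteration (FQI), run separately by such teams, attains this loss. Joint datasets and centralized policies do not improve its order, and no amount of separately collected data compensates for observing too few agents at a time. A finite-sample version holds as soon as $q$ is polynomial in the inverse accuracy.

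Consequently, the sample complexity is independent of the number of agents exactly on hyperfinite graph families. It is $q^{\Theta(\epsilon^{-d})}$ on $d$-dimensional grids and exponential in the number of agents on expanders. The lower bounds need only independent shocks on the links, each felt by its two endpoints.

## 1 Introduction

The joint state-action space of a multi-agent system is too large to be covered by any realistic dataset. Zamboni, Brunetti and Restelli [16] proposed to collect one dataset per agent along an information-sharing graph, and to run FQI on each. They measure what is lost by the Conditional Mutual Information (CMI) of the unshared variables. Their experiments show that sharing first helps and then hurts. This leaves three questions: does a negligible CMI make learning scalable, which sharing graph should be used, and how much should be shared for a given amount of data?

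Most existing guarantees assume that the transition kernel is a *product* over agents. This is the case for factored MDPs [7, 12], where polynomially many samples suffice, for networked MARL [14, 18], and for offline games of low interaction rank [17]. Approximate factorization [11] allows correlations but leaves them as a bias term. The model of [16] has no product assumption. This matters in practice, since the assumption fails whenever a random event on a link, such as a failed transfer between two machines, affects both ends.

We answer the three questions without a product assumption. Let $k^\star(\epsilon)$ be the smallest size to which the components of the network can be reduced by deleting an $\epsilon$ fraction of the agents. For games whose discarded CMI is exactly zero, Theorem 5.1 places the sample complexity between

$$\frac{\epsilon}{\ln q}\Big(\frac{q}{2\Delta}\Big)^{2k^\star(c_1\epsilon)}\qquad\text{and}\qquad \widetilde O\big(\epsilon^{-2}\,q^{2k^\star(c_2\epsilon)}\big),$$

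where $\Delta$ is the maximum degree. Learning to control the network is therefore about as hard as tabular learning for one team of $k^\star$ agents. Zero CMI does not imply scalability, disjoint cliques form an order-optimal sharing graph, and their right size is logarithmic in the sample size.

The lower bound is the main contribution. The closest statistical result we know is that of Acharya et al. [1]. They exhibit causal graphs on which learning all interventional distributions requires a number of interventions exponential in the size of a confounded component. We treat every bounded-degree graph, and ask only for a policy that is good on average over the agents.

Cutting a graph and solving the pieces is a classical approximation technique [10, 15]. Hyperfiniteness was also shown to govern local coordination in a *known* game [6, 13], whereas our obstruction is statistical and applies to centralized policies. Finally, we use satisfiable linear systems that look locally random, an idea familiar from property testing [3]. We construct them with optimal redundancy on an arbitrary given graph.

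**Notation.** For a vertex set $B$, we write $B^{+t}$ for the vertices within distance $t$ of $B$. We set $B^+=B^{+1}$, $i^+=\{i\}^+$ and $\partial B=B^+\setminus B$. Subscripts restrict vectors to sets of agents. Entropy $\mathbb H$ and mutual information $\mathbb I$ are in nats. In a graph of maximum degree $\Delta$, a vertex lies in at most $\Delta^{2k}$ connected sets of size $k+1$, since each is traced by a walk of length $2k$ around a spanning tree.

## 2 Problem Setting

We consider cooperative **Markov Games** $\mathcal M=\{\mathcal N,\mathcal S,\mathcal A,\mathbb P,r,\gamma,\mu\}$ with discount $\gamma\in(0,1)$ and initial distribution $\mu$. The $N$ agents are the vertices of a known *interaction graph* $\mathcal H$ of maximum degree at most $\Delta$, where $\Delta\ge2$. The spaces are products over agents, with $|\mathcal S_i|=|\mathcal A_i|=q\ge2$. The reward is $r=\sum_i r_i$, with $r_i=r_i(s_{i^+},a_i)\in[0,1]$. Writing $V^\pi_\mu$ for the expected discounted return, the *per-agent loss* is

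$$\ell(\pi)=(V^\star_\mu-V^\pi_\mu)/N .$$

We measure the information discarded by groups of at most $k$ agents by

$$\mathbb I_k=\max_{|B|\le k}\ \max_{\rho}\ \mathbb I\big(s'_B\,;\,(s,a)\mid s_{B^+},a_B\big),\qquad (s,a)\sim\rho,\quad s'\sim\mathbb P(\cdot|s,a).$$

This is a worst-case, group-level version of the CMI in [16]. A game is **local** if $\mathbb I_N=0$. A special case is a **link-noise game**, in which

$$s_i'=f_i\big(s_{i^+},a_i,\zeta_i,(\xi_e)_{e\ni i}\big).$$

Here the hidden shocks $\zeta_i$ on agents and $\xi_e$ on edges are independent, and are redrawn at each step.

We compare three protocols for obtaining data.

- *Joint:* $n$ independent transitions $(s,a,(r_i)_i,s')$, with $(s,a)$ drawn from a fixed distribution $\nu$.
- *Separate, of order $k$:* any finite number of records. Each comes from a fresh transition and reveals $(s,a)$, the rewards, and the next states of at most $k$ agents selected beforehand. This includes independently collected per-agent datasets whose sharing sets have size at most $k$.
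- *Simulator:* $n$ complete transitions from adaptively chosen pairs $(s,a)$.

A learner may return any policy, including a centralized, randomized and history-dependent one. Let $\ell^\star(n)$ be the minimax expected loss over local games on $\mathcal H$, under the joint protocol with uniform $\nu$. Let $n^\star(\epsilon)$ be the least $n$ with $\ell^\star(n)\le\epsilon$.

A set $Z$ is a *$k$-separator* if every component of $\mathcal H-Z$ has at most $k$ vertices. Equivalently, $Z$ meets every connected set of size $k+1$. The *discounted reach* of a set $D$ is $\omega(D)=\sum_{t\ge0}\gamma^t|D^{+(t+1)}|$. Minimizing over $k$-separators, we define

$$\kappa(k)=\min_Z\frac{|Z|}N,\qquad \kappa_\gamma(k)=\min_Z\frac{\omega(Z)}N,\qquad k^\star(\epsilon)=\min\{k\ge1:\kappa(k)\le\epsilon\}.$$

The function $\omega$ is monotone and subadditive. Let $\Lambda=\max_i\omega(\{i\})$. Fix $\alpha\in(0,1]$ with $\gamma(\Delta+1)^\alpha<1$, and let $c_\alpha=(\Delta+1)^\alpha/(1-\gamma(\Delta+1)^\alpha)$. Then

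$$\omega(D)\le\Lambda|D|,\qquad \omega(D)\le c_\alpha N\,(|D|/N)^\alpha. \tag{1}$$

The second bound follows from $|D^{+t}|/N\le\min\{1,(\Delta+1)^t|D|/N\}$ and $\min\{1,x\}\le x^\alpha$. The quantity $\Lambda$ is bounded independently of $N$ on graphs of polynomial growth, and on all graphs when $\gamma(\Delta-1)<1$.

## 3 Towards Optimal Offline MARL

We first describe **TEAM-FQI**. It follows the routine of [16], except that the sharing graph is a disjoint union of cliques whose members also share actions and rewards.

**Data Collection:** Fix a $k$-separator $Z$, and call the components of $\mathcal H-Z$ *teams*. Team $K$ stores $n$ independent records $(s_K,a_K,r_K,s'_K)$, where $(s,a)\sim\nu$ and $r_K=\sum_{i\in K}r_i$. Different teams may collect their data in different runs. We need only marginal coverage:

$$\nu_{\min}=\min_K\min_{s_K,a_K}\nu(s_K,a_K)>0.$$

For uniform $\nu$, we have $\nu_{\min}\ge q^{-2k}$.

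**Offline Iteration:** Each team starts from $\hat Q_K^0=0$ and performs $M$ tabular least-squares updates $\hat Q_K^{m}=\hat{\mathcal T}_K\hat Q_K^{m-1}$. Here $\hat{\mathcal T}_Kf(s_K,a_K)$ is the average of $r_K+\gamma\max_{a'_K}f(s'_K,a'_K)$ over the records at $(s_K,a_K)$, or zero if there are none. Under the resulting policy $\hat\pi$, each team acts greedily for $\hat Q^M_K$ with a common tie-breaking rule. Agents in $Z$ play a fixed action.

**Convergence Guarantees:** The state of a team is not Markov, so we compare it with a reference MDP. This MDP has reward $r_K$ and the $K$-marginal of $\mathbb P$, both evaluated with all states and actions outside $K$ set to fixed default values. Let $Q_K,V_K$ be its optimal value functions. Define

$$\eta=\sqrt{2\mathbb I_k},\qquad c_K=\frac{\gamma\eta|K|}{(1-\gamma)^2},\qquad \omega_K(D)=\sum_{t\ge0}\gamma^t|K\cap D^{+(t+1)}|.$$

For a function $v$ on $\mathcal S_K$, write $g_v(s,a)=r_K(s,a)+\gamma\,\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}v(s'_K)$.

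**Lemma 3.1.** *For every joint pair $(s,a)$,*

$$|g_{V_K}(s,a)-Q_K(s_K,a_K)|\le b_K:=\omega_K(Z)+c_K.$$

*Proof.* Call $v:\mathcal S_K\to[0,|K|/(1-\gamma)]$ *stable* if $|v(s_K)-v(\tilde s_K)|\le\omega_K(D)+c_K$ for every $D\subseteq\mathcal N$ and all $s_K,\tilde s_K$ that agree outside $D$.

Let $v$ be stable and let $B=K\setminus D^+$. Suppose that $(s,a)$ and $(\tilde s,\tilde a)$ agree on $(s_{B^+},a_B)$. Take $\rho$ uniform on these two pairs in the definition of $\mathbb I_k$. Pinsker's inequality shows that the two laws of $s'_B$ are within total variation $\eta$. We can therefore couple the next states so that they agree on $B$ with probability at least $1-\eta$. The rewards of the agents in $B$ coincide, so

$$|g_v(s,a)-g_v(\tilde s,\tilde a)|\le|K\cap D^+|+\gamma\Big(\omega_K(D^+)+c_K+\frac{\eta|K|}{1-\gamma}\Big)=\omega_K(D)+c_K. \tag{2}$$

Since $B^+\cap D=\emptyset$, inequality (2) applies to two states of the reference MDP that agree outside $D$, under a common action. Its optimal Bellman operator thus preserves stability. Value iteration from zero shows that $V_K$ is stable.

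Now take $D=Z$, so that $B^+\subseteq K$. Apply (2) with $v=V_K$ to $(s,a)$ and to its version with default values outside $K$. ∎

**Theorem 3.2 (TEAM-FQI Convergence Guarantees).** *In every game of Section 2, local or not,*

$$\mathbb E\,\ell(\hat\pi)\le\frac{4\omega(Z)/N+2\gamma^M}{(1-\gamma)^2}+\frac{6}{(1-\gamma)^3}\sqrt{\frac{k\ln q}{n\,\nu_{\min}}}+\frac{4\sqrt{2\mathbb I_k}}{(1-\gamma)^4}.$$

*Proof.* Let $\bar g_K=\mathbb E_\nu[g_{V_K}(s,a)\mid s_K,a_K]$, and set

$$u_K=\frac{1-\gamma}{|K|}\,\|\hat{\mathcal T}_KQ_K-\bar g_K\|_\infty\in[0,1].$$

Let $n_x$ be the binomial number of records at $x=(s_K,a_K)$. Hoeffding's inequality, conditionally on $n_x$, gives for $u\in[0,1]$

$$\Pr(u_K>u)\le\sum_x2\,\mathbb E\,e^{-2n_xu^2}\le2q^{2k}e^{-n\nu_{\min}(1-e^{-2u^2})}\le2q^{2k}e^{-n\nu_{\min}u^2/2}.$$

Integrating gives $\mathbb E u_K^2\le2(1+\ln(2q^{2k}))/(n\nu_{\min})\le9k\ln q/(n\nu_{\min})$.

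By Lemma 3.1, $\|\bar g_K-Q_K\|_\infty\le b_K$. Since $\hat{\mathcal T}_K$ is a $\gamma$-contraction,

$$\|\hat Q^M_K-Q_K\|_\infty\le\delta_K:=\frac{\gamma^M|K|+b_K}{1-\gamma}+\frac{|K|u_K}{(1-\gamma)^2}.$$

Put $\bar V(s)=\sum_KV_K(s_K)$. By Lemma 3.1, the residual $r(s,a)+\gamma\mathbb E\bar V(s')-\bar V(s)$ is at most $|Z|+\sum_Kb_K$ for every $a$. For $a=\hat\pi(s)$, it is at least $-\sum_K(b_K+2\delta_K)$. Summing discounted residuals along an optimal policy and along $\hat\pi$ yields

$$(1-\gamma)(V^\star_\mu-V^{\hat\pi}_\mu)\le|Z|+2\sum_Kb_K+2\sum_K\delta_K.$$

The teams and $Z$ are disjoint, so $|Z|+\sum_Kb_K\le\omega(Z)+\eta N/(1-\gamma)^2$. Substituting and taking expectations concludes the proof. ∎

The first term remains when the CMI vanishes, and reducing it makes the second term grow exponentially in $k$. The next section shows that no learner escapes this trade-off.

## 4 The Role of Shared Noise

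In our hard games, the environment hands the agents a system of linear equations. The system is solvable if every agent has played a secret key, and far from solvable if few have. Yet the keys leave no trace in the data unless more than $k$ connected agents play them at the same time.

**Local Systems:** A *local system* is a matrix $L$ over a finite field $\mathbb F_p$ whose rows are attached to agents and whose columns are attached to edges. A row of agent $i$ vanishes outside the columns of the edges at $i$. We use three properties.

- The *load* is the maximum, over agents, of the number of own rows plus the number of incident columns.
- The *redundancy* $R$ is the number of rows minus the rank.
- The system is *$k$-independent* if the rows of any $k$ or fewer agents are linearly independent.

Distinct components of a set of agents use disjoint columns. Hence $k$-independence extends to every set whose components have at most $k$ agents.

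We first decide where to place redundant rows. The proof combines random-order rounding [9] with the grouping of terminals along a spanning tree [5].

**Lemma 4.1.** *Let $0<\sigma\le\kappa(k)$. There are sets $T\subseteq W\subseteq\mathcal N$ with $|T|\ge\sigma N/(4\Delta)$ such that every $S\subseteq W$ with $|S|\le k$ satisfies*

$$|S|\le\frac2\sigma|\partial_WS|,\qquad|T\cap S|\le2|\partial_WS|,\qquad\text{where }\partial_WS=W\cap\partial S.$$

*Proof.* *Peeling.* Start from $W=\mathcal N$. While some $S\subseteq W$ with $|S|\le k$ violates the first inequality, add $\partial_WS$ to a set $Z_0$ and remove $S\cup\partial_WS$ from $W$. At the end, $|Z_0|\le\sigma N/2$.

Adding $Z_0$ to a $k$-separator of $\mathcal H[W]$ gives a $k$-separator of $\mathcal H$. For each component $C$ of $\mathcal H[W]$, let $m_C$ be the minimum size of a $k$-separator of $C$. Then $\sum_Cm_C\ge\sigma N/2$. Moreover $m_C\ge1$, because a component with at most $k$ vertices would have been removed. It suffices to choose at least $m_C/(2\Delta)$ vertices of $T$ in each $C$ so that the second inequality holds for $S\subseteq C$. The general case follows by summing over components.

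*Weights.* Call a pair $(S,Y)$ of disjoint subsets of $C$ *admissible* if $|S|\le k$ and $\partial_WS\subseteq Y$. Maximize $w(C)$ over vertex weights $w\ge0$, subject to $w(S\cup Y)\le|Y|$ for all admissible pairs. In particular, $w(v)\le1$ for each vertex, and $w(S)\le|\partial_WS|$ whenever $|S|\le k$.

By linear programming duality, there are $\lambda_{S,Y}\ge0$ with

$$\sum_{S,Y}\lambda_{S,Y}|Y|=w(C),\qquad\sum_{(S,Y):\,v\in S\cup Y}\lambda_{S,Y}\ge1\quad\text{for every }v\in C.$$

Order the pairs by independent exponential clocks with rates $\lambda_{S,Y}$. Delete $v$ if the first pair with $v\in S\cup Y$ has $v\in Y$. This has probability at most $\sum_{(S,Y):v\in Y}\lambda_{S,Y}$, so at most $w(C)$ vertices are deleted in expectation.

If two adjacent vertices survive, the first pair of each also covers the other, so the two pairs coincide. Each surviving component therefore lies in a single set $S$. The deleted vertices form a $k$-separator, which proves $w(C)\ge m_C$.

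*Grouping.* Root a spanning tree of $C$. Repeatedly take a deepest vertex whose remaining subtree has weight at least $1$, and detach that subtree. This produces $g\ge1$ disjoint connected groups with weights in $[1,\Delta+1]$, and a remainder of weight less than $1$. Thus $m_C\le w(C)\le g(\Delta+2)\le2\Delta g$.

Put one vertex of each group into $T$, and let $|S|\le k$. A group that meets $S$ either contains a vertex of $\partial_WS$ or lies inside $S$. There are at most $|\partial_WS|$ groups of the first kind, and at most $w(S)\le|\partial_WS|$ of the second. ∎

**Lemma 4.2.** *Let $0<\sigma\le\kappa(k)$, and let $p\ge128\Delta/\sigma^2$ be a prime power. There is a $k$-independent local system over $\mathbb F_p$ with at most $3\Delta+1$ rows per agent, load at most $9\Delta+1$, and redundancy $R\ge\sigma N/(8\Delta)$.*

*Proof.* Take $T,W$ from Lemma 4.1 and work in $\mathcal H[W]$. Give each edge six columns, and each $v\in W$ a total of $3\deg_W(v)+\mathbf 1\{v\in T\}$ rows. There are $|T|$ more rows than columns. Choose all permitted entries independently and uniformly.

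A *short dependency* is a nonzero vector $z$ with $z^\top L=0$ whose support $S=\{v:z_v\ne0\}$ is connected and has size at most $k$. Fix such a set $S$. Suppose it has $e_0$ internal edges and $e_1$ outgoing edges, and put $m=|\partial_WS|$. Then $1\le m\le e_1$.

The set $S$ owns $6e_0+3e_1+|T\cap S|$ rows. For a fixed $z$ with support $S$, the vector $z^\top L$ is uniform on the $6e_0+6e_1$ incident columns. The expected number of short dependencies with support $S$ is therefore at most

$$p^{|T\cap S|-3e_1}\le p^{-m}.$$

We count the sets $S$ by a standard percolation argument [8]. Delete each vertex independently with probability $\sigma/4$. Since $|S|\le2m/\sigma$, the surviving component of a given $v\in S$ equals $S$ with probability

$$(1-\sigma/4)^{|S|}(\sigma/4)^m\ge(\sigma/8)^m.$$

These events are disjoint for distinct $S$. Hence at most $(8/\sigma)^m$ of our sets contain $v$ and have boundary size $m$. The expected total number of short dependencies is at most

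$$N\sum_{m\ge1}\Big(\frac8{\sigma p}\Big)^m\le\frac{16N}{\sigma p}\le\frac{\sigma N}{8\Delta}.$$

Fix a matrix with at most this many. For each short dependency, delete one row on which it is nonzero. Rows still outnumber columns by at least $\sigma N/(8\Delta)$.

Suppose the surviving rows of at most $k$ agents had a dependency. Its restriction to one component of its support would be a short dependency that uses no deleted row, which is impossible. ∎

The rows outside a $k$-separator are independent, so every such system has $R\le(3\Delta+1)\kappa(k)N$. This is the bound of Bravyi, Poulin and Terhal for classical codes [4]. Lemma 4.2 attains it up to a factor $O(\Delta^2)$ on every graph, over a field of size $O(\Delta/\kappa(k)^2)$. For binary codes, Baspin [2] proved tightness in Euclidean space and a partial converse on expanders.

**The Hard Games:** Fix a $k$-independent system $L$ with $q\ge10\,p^{\mathrm{load}}$. Assign each column to one endpoint of its edge. Agent $i$ has the following states:

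- *start*, *bad*, and $\lceil q/2\rceil$ *doors*;
- all vectors $y_i$, with one field element per row of $i$;
- all pairs $(y_i,x_i)$, where $x_i$ has one field element per column assigned to $i$.

These number at most $q$, and we pad them to $q$ with dummy states. A *key* $\theta_i$ consists of a door and an action, so each agent has at least $q^2/2$ possible keys.

Agent $i$ is *alarmed* if some agent in $i^+$ is bad, or if all agents in $i^+$ hold pairs and $(Lx)_i\ne y_i$. An alarmed agent receives reward $0$ and moves to *bad*. Any other agent receives reward $1$ and moves as follows, with actions decoded through fixed surjections.

1. From *start*, it moves to a door of its choice.
2. From a door, it moves to $y_i=(L\xi)_i$ if $(s_i,a_i)=\theta_i$, and to $y_i=\zeta_i$ otherwise. The vector $\xi$ has one entry per column, and all entries of $\xi$ and $\zeta$ are independent and uniform.
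3. From $y_i$, it moves to $(y_i,x_i)$ with $x_i$ of its choice.
4. In any other state, it stays put.

All agents begin at *start*. This defines a link-noise game $\mathcal M_\theta$, in which only $\theta$ is unknown to the learner.

In a run of any policy, let $\hat\theta$ be the joint state-action pair at time $1$. Define

$$U=\{i:\hat\theta_i=\theta_i\},\qquad F=\{i:(Lx)_i\ne y_i\}.$$

No agent is alarmed before time $3$, and the alarmed set at time $3+t$ is $F^{+t}$. A centralized policy that knows $\theta$ obtains $y=L\xi$ and solves $Lx=y$, so it never loses reward. Therefore

$$N\ell(\pi)=\gamma^3\,\mathbb E|F|+\gamma^4\,\mathbb E\,\omega(F). \tag{3}$$

From now on, $\theta$ is uniformly distributed. We set

$$\tau=n\,(2\Delta/q)^{2k+2}\ln q,$$

except under the separate protocol of order $k$, where we set $\tau=0$.

**Lemma 4.3.** *Under the joint protocol with any $\nu$, and under the separate protocol of order $k$, every learner has*

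$$\mathbb E|U|\le(\tau+4/q^2)N.$$

*The same holds with a simulator if every component of $\mathcal H$ has at most $2^k$ agents.*

*Proof.* Let $\mathbb P_0$ be the kernel in which step 2 always uses $\zeta_i$. It does not depend on $\theta$, and neither do the rewards.

For a pair $(s,a)$, let $J$ be the set of non-alarmed agents with $(s_i,a_i)=\theta_i$. The vector $(L\xi)_J$ is uniform on the image of the submatrix $L_J$, so

$$\mathrm{KL}\big(\mathbb P_\theta(\cdot|s,a)\,\|\,\mathbb P_0(\cdot|s,a)\big)=\big(\mathrm{rows}(L_J)-\operatorname{rank}L_J\big)\ln p. \tag{4}$$

By $k$-independence, this is at most $\ln q$ times the number of agents lying in a connected $(k+1)$-subset of $J$. For fixed $(s,a)$, a given agent lies in such a subset with probability at most $\Delta^{2k}(2/q^2)^{k+1}$ over $\theta$.

*Joint protocol.* Mutual information is at most the average divergence from any fixed reference law. Hence the dataset $\mathcal D$ satisfies

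$$\mathbb I(\theta;\mathcal D)\le nN\Delta^{2k}(2/q^2)^{k+1}\ln q\le\tau N.$$

Nothing observed in the run before $\hat\theta$ is chosen carries further information on $\theta$. Thus $\mathbb I(\theta;\hat\theta)\le\tau N$. If $\theta$ and $\hat\theta$ were independent, $|U|$ would be binomial with success probability at most $2/q^2$. The Donsker–Varadhan inequality therefore gives

$$\mathbb E|U|\le\mathbb I(\theta;\hat\theta)+N\ln\big(1+2(e-1)/q^2\big)\le(\tau+4/q^2)N.$$

*Separate protocol.* By $k$-independence, the next states of any $k$ agents have the same law under $\mathbb P_\theta$ and $\mathbb P_0$. So $\mathbb I(\theta;\mathcal D)=0$, and the same argument applies.

*Simulator.* Fix a component $C$ of $\mathcal H$. Its noise is independent of the noise elsewhere. Compare $\mathcal M_\theta$ with the game in which the agents of $C$ always use $\zeta_i$. The two interactions can be coupled to agree until the first query for which $J\cap C$ contains a connected $(k+1)$-set.

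In the modified game, the queries and $\hat\theta$ are independent of $\theta_C$. Such a query therefore occurs with probability at most $n2^k\Delta^{2k}(2/q^2)^{k+1}\le\tau$. It follows that $\Pr(i\in U)\le\tau+2/q^2$ for each $i\in C$. ∎

It remains to show that missing the keys is costly.

**Theorem 4.4 (Lower Bounds).** *Let $k\ge1$. In each setting of Lemma 4.3, the following hold for every learner.*

*(a) If $0<\sigma\le\kappa(k)$ and $q\ge(16\Delta/\sigma)^{20\Delta}$, then some link-noise game on $\mathcal H$ has*

$$\mathbb E\,\ell\ge\gamma^3\Big(\frac{\sigma}{40\Delta^2}-\tau\Big).$$

*(b) If $q$ is sufficiently large in terms of $\Delta$ and $k$, then some link-noise game on $\mathcal H$ has*

$$\mathbb E\,\ell\ge\gamma^4\big(\kappa_\gamma(k)-c_\alpha(\tau+o_q)^\alpha\big).$$

*Here $o_q$ depends only on $\Delta,k,q$ and tends to zero as $q\to\infty$.*

*With a simulator on an arbitrary $\mathcal H$, part (a) holds whenever $0<\sigma\le\kappa(k)-\kappa(2^k)$.*

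*Proof.* It suffices to bound the loss on average over $\theta$.

(a) Use Lemma 4.2 with a power of two $p\in[128\Delta/\sigma^2,256\Delta/\sigma^2)$. Then $10p^{9\Delta+1}\le p^{10\Delta}\le q$, so the games are well defined. Given $U$, the entries of $y$ outside $U$ are independent and uniform. Hence

$$\mathbb H(y)\ge\big(\mathrm{rows}(L)-(3\Delta+1)\mathbb E|U|\big)\ln p.$$

On the other hand, $y$ is determined by $Lx$, $F$ and $y_F$. A Bernoulli variable with mean $u$ has entropy at most $u\ln p+1/p$, as follows from its cross-entropy with a Bernoulli variable of mean $1/(p+1)$. Thus $\mathbb H(F)\le\mathbb E|F|\ln p+N/p$, and

$$\mathbb H(y)\le\big(\operatorname{rank}L+(3\Delta+2)\mathbb E|F|\big)\ln p+N/p.$$

Comparing the two bounds gives $R\le4\Delta(\mathbb E|F|+\mathbb E|U|)+N/p$. By Lemmas 4.2 and 4.3,

$$\frac{\mathbb E|F|}N\ge\frac{\sigma}{32\Delta^2}-\frac1{4\Delta p}-\frac4{q^2}-\tau\ge\frac\sigma{40\Delta^2}-\tau.$$

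Now apply (3).

(b) Let $L$ be block diagonal, with one block for each connected set $C$ of size $k+1$. The block is the signed vertex-edge incidence matrix of a spanning tree of $C$. Its rows sum to zero, and any proper subset of them is independent. So $L$ is $k$-independent, with load at most $(\Delta+1)\Delta^{2k}$. Take the largest power of two $p$ with $10p^{\mathrm{load}}\le q$, using this bound on the load.

If the entries of $y$ in block $C$ have nonzero sum, then $F$ meets $C$, whatever $x$ is chosen. Given $U$, this sum is uniform whenever $C\not\subseteq U$. Let $F'$ contain one agent from each block $C\not\subseteq U$ whose sum is zero. Then $\mathbb E|F'|\le N\Delta^{2k}/p$.

The set $F\cup U\cup F'$ meets every connected $(k+1)$-set, so it is a $k$-separator. Subadditivity, (1) and Jensen's inequality give

$$\mathbb E\,\omega(F)\ge N\kappa_\gamma(k)-\mathbb E\,\omega(U\cup F')\ge N\kappa_\gamma(k)-c_\alpha N\Big(\tau+\frac4{q^2}+\frac{\Delta^{2k}}p\Big)^\alpha.$$

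Apply (3), with $o_q=4/q^2+\Delta^{2k}/p$.

For the last claim, take a minimum $2^k$-separator $Z$. Form $\mathcal H'$ by deleting all edges that meet $Z$. The components of $\mathcal H'$ have at most $2^k$ agents. Any $k$-separator of $\mathcal H'$ together with $Z$ is a $k$-separator of $\mathcal H$, so it has at least $(\kappa(k)-\kappa(2^k))N$ vertices. Apply (a) to $\mathcal H'$, whose link-noise games are also link-noise games on $\mathcal H$. ∎

**Comments on the Discarded Information.** These games have zero discarded CMI. In addition, any $k$ agents move exactly as under the product kernel $\mathbb P_0$. No test on the transitions of $k$ agents can therefore reveal that something relevant has been discarded.

The guarantee stated in [16] multiplies its model-error terms by a factor that vanishes with the number of iterations. Those errors are incurred at every iteration and need to be summed. Theorem 4.4 shows that, with separate datasets, a bias persists for every algorithm and every amount of data.

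## 5 The Optimal Amount of Sharing

The upper and lower bounds together give our main result.

**Theorem 5.1 (Minimax Characterization).** *Let $\mathcal H$ be any graph of maximum degree at most $\Delta$, and let $\gamma\in(0,1)$.*

*(a) Fix a non-integer $\beta>1$, and let $n=\lfloor q^{2\beta}\rfloor$. As $q\to\infty$, uniformly over $\mathcal H$ and $N$,*

$$\gamma^4\,\kappa_\gamma(\lfloor\beta\rfloor)-o(1)\ \le\ \ell^\star(n)\ \le\ \frac{4}{(1-\gamma)^2}\,\kappa_\gamma(\lfloor\beta\rfloor)+o(1).$$

*(b) Let $\epsilon\in(0,1)$, $c_1=80\Delta^2/\gamma^3$ and $c_2=(1-\gamma)^2/(12\Lambda)$. Put $k_j=k^\star(c_j\epsilon)$ for $j=1,2$. Then*

$$\frac{\epsilon}{\ln q}\Big(\frac q{2\Delta}\Big)^{2k_1}\ \le\ n^\star(\epsilon)\ \le\ \left\lceil\frac{324\,k_2\ln q}{(1-\gamma)^6\epsilon^2}\,q^{2k_2}\right\rceil,$$

*where the lower bound requires $k_1\ge2$ and $q\ge\epsilon^{-20\Delta}$. The upper bound also holds with $c_2\epsilon$ replaced by $\big((1-\gamma)^2\epsilon/(12c_\alpha)\big)^{1/\alpha}$, which does not involve $\Lambda$.*

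*(c) On a family of such graphs, $n^\star(\epsilon)$ is bounded for every $\epsilon$ and $q$ if and only if the family is hyperfinite, meaning that $k^\star(\epsilon)$ is bounded on it for every $\epsilon>0$.*

*TEAM-FQI attains all the upper bounds, and link-noise games suffice for all the lower bounds.*

*Proof.* (a) Take $k=\lfloor\beta\rfloor$. Since $\beta<k+1$, we have $\tau\to0$ in Theorem 4.4(b). Since $\beta>k$, the sampling term of Theorem 3.2 tends to zero. Choose $Z$ attaining $\kappa_\gamma(k)$, and let $M\to\infty$.

(b) Take $\sigma=c_1\epsilon$ and $k=k_1-1$, so that $\kappa(k)>\sigma$. Since $16\Delta/\sigma\le1/\epsilon$, Theorem 4.4(a) applies. If $n$ is at most the stated lower bound, then $\tau\le\epsilon$, and $\ell^\star(n)\ge2\epsilon-\gamma^3\epsilon>\epsilon$.

For the upper bound, use Theorem 3.2 with a minimum $k_2$-separator. By the appropriate inequality in (1), the separator contributes at most $\epsilon/3$. The stated sample size and a large $M$ make each of the other two contributions at most $\epsilon/3$.

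(c) If the family is hyperfinite, use the upper bound in (b) that does not involve $\Lambda$. Otherwise, $k^\star(c_1\epsilon)$ is unbounded for some $\epsilon$. Fix $q\ge\epsilon^{-20\Delta}$ with $q>2\Delta$, and use the lower bound. ∎

These results describe the trade-off in sharing. *(i)* The data support teams of size $\log_{q^2}n$, and sharing more cannot improve the order of the worst-case loss. *(ii)* If records cover only $k$ agents, a loss of order $\kappa_\gamma(k)$ remains at every sample size, for every choice of sharing graph. *(iii)* Disjoint teams are enough, so overlapping neighbourhoods improve the minimax loss by at most a factor depending on $\gamma$.

**Chains and Grids.** Let $\mathcal H$ be the $d$-dimensional grid of side $m\ge1/\epsilon$, with $\epsilon\le1/2$. Deleting every $\lceil d/\epsilon\rceil$-th hyperplane in each direction gives $k^\star(\epsilon)\le(d/\epsilon)^d$.

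Conversely, the Loomis–Whitney inequality shows that a set $K$ of at most $k$ vertices has at least $2d|K|k^{-1/d}$ boundary edges in $\mathbb Z^d$. For a component of $\mathcal H-Z$, each of these edges enters $Z$ or leaves the grid. If $|Z|\le\epsilon N$, summing over components gives $(1-\epsilon)k^{-1/d}\le\epsilon+1/m$. Hence $k^\star(\epsilon)\ge(4\epsilon)^{-d}$.

For fixed $d$ and $\gamma$, small $\epsilon$, and $q\ge\epsilon^{-40d}$, we obtain

$$n^\star(\epsilon)=q^{\Theta(\epsilon^{-d})}.$$

Even a chain of agents requires a number of samples exponential in $1/\epsilon$.

**Expanders.** Suppose $|\partial S|\ge h|S|$ whenever $|S|\le N/2$. If $|Z|\le\epsilon N$, the components of $\mathcal H-Z$ of size at most $N/2$ cover at most $\Delta\epsilon N/h$ vertices. There is at most one larger component, so

$$k^\star(\epsilon)\ge\big(1-(1+\Delta/h)\epsilon\big)N.$$

For a small constant $\epsilon$, a constant $q\ge\epsilon^{-20\Delta}$ and large $N$, it follows that

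$$n^\star(\epsilon)\ge(q/2\Delta)^{2(1-O(\epsilon))N},$$

with an implied constant depending on $\Delta,h,\gamma$. The entire joint state-action table has $q^{2N}$ entries. Since $2^k\ge N$ at this scale, the bound also holds with a simulator. With a product kernel on the same graph, polynomially many simulator calls suffice [11].

## 6 Conclusions

We characterized offline learning in local Markov games without assuming independent transitions. The cost of separating the interaction graph into small components determines both the amount of data needed and the number of agents that must be recorded together. FQI on separately collected team datasets attains the resulting bounds, which gives a minimax justification for the structured data collection proposed in [16]. The lower bounds also show that, on expanders, the polynomial guarantees for factored models depend on conditional independence and do not follow from sparse interactions alone.

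**Comments on Scope and Applicability.** The results are tabular and worst-case, and the upper bound assumes coverage of all team configurations. The finite-sample lower bound needs $O(\Delta\log(1/\epsilon))$ bits of state and action per agent, so we do not determine the rate for binary agents. When $\Lambda$ is unbounded, Theorem 5.1(b) is tight only up to a polynomial change in $\epsilon$, while the large-$q$ statement (a) remains tight up to factors of the discount. We have not optimized those factors. Whether the term $\kappa(2^k)$ can be removed from the simulator bound on every graph remains open.
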